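\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{\bf Learning the weights of a variational regularizer:\\ sharp sample error estimates and universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One of the simplest learned reconstruction methods selects, from $m$ training pairs, the weights of $k$ given convex penalties. With so few parameters, its sample error might be expected not to depend on the discretization. We show that this fails as soon as $k=2$.

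For powers of arbitrary seminorms in dimension $n$, empirical risk minimization over all positive weights has sample error $O(\sqrt{k\log(2kn)/m})$, whatever the smoothness or conditioning of the seminorms. For $k\ge2$ and $n\ge3k^2$, no rule for selecting the weights has a better worst-case rate, even for quadratic penalties. For general convex penalties, two weights are universal: one fixed pair of penalties approximates every convex regularizer on a hyperplane, for all forward operators at once. In particular, giving up the symmetry of one of two seminorms can raise the required sample size from $\log n$ to $e^{cn}$.
\end{abstract}

\section{Introduction}

Inverse problems are posed in function spaces and solved on grids, so a guarantee for a learned reconstruction method is most useful when it survives refinement. Ratti \cite{ratti} obtains guarantees of this kind from two properties: compactness of the parameter set, and H\"older stability of the reconstruction with respect to the parameters. For $k$ real parameters and bounded data, the resulting sample error is of order $\sqrt{k/m}$, up to logarithms. The leading example in \cite{ratti} is an Elastic-Net functional with a learned convex term $g_\theta$, whose stability follows from the hypothesis
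\begin{equation}\label{eq:iv}
|g_\theta(x)-g_{\theta'}(x)|\le C_g\|x\|^2\,d(\theta,\theta')^{2\alpha}.
\end{equation}

The most classical choice, $g_\theta=\theta_1g_1+\dots+\theta_kg_k$, usually violates \eqref{eq:iv}. This happens, for instance, if one of the $g_i$ is the total variation or a squared Sobolev seminorm on $L^2$. Moreover, the natural range $(0,\infty)^k$ of the weights is not compact. Are these only obstacles to a proof, or can a few regularization weights really overfit?

For one weight they are harmless. From two weights on they are not, and the answer has two parts. First, if the penalties are powers of seminorms in dimension $n\ge3k^2$ and the weights range in $[1/\kappa,\kappa]$, with $\kappa$ large or infinite, the worst-case sample error is of exact order
\[
\min\Big\{1,\ \sqrt{k\,\log\min\{n,\log\kappa\}/m}\Big\}
\]
(Theorem \ref{thm:sharp}). The upper bound restores compactness and stability by a change of parameters: each weight is replaced by the number of degrees of freedom that its penalty absorbs. Second, for general convex penalties the number of weights says nothing about the size of the class. Two weights can imitate every convex regularizer on a hyperplane (Theorem \ref{thm:univ}), and can require exponentially many samples (Corollary \ref{cor:exp}).

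The material is arranged in the following way:
\begin{itemize}
\item Section \ref{sec:setting} fixes the setting, and Section \ref{sec:review} discusses earlier work.
\item Section \ref{sec:upper} proves the upper bounds, and Section \ref{sec:lower} the matching lower bound.
\item Section \ref{sec:univ} treats general convex penalties.
\item Section \ref{sec:examples} applies the estimates to some common regularizers.
\end{itemize}

\section{Learned regularization weights: the setting}\label{sec:setting}

Section \ref{ssec:families} describes the reconstruction operators, and Section \ref{ssec:error} the error to be estimated. Unless otherwise stated, $c,C$ are positive absolute constants.

\subsection{Weighted families of penalties}\label{ssec:families}

Let $X,Y$ be real separable Hilbert spaces, $A\colon X\to Y$ a bounded linear operator, and $\eta>0$. A \emph{penalty} is a convex, lower semicontinuous function $g\colon X\to[0,+\infty]$ with $g(0)=0$. As in \cite[Section 7.3]{ratti}, we consider
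\[
J_g(x;y)=\tfrac12\|Ax-y\|^2+g(x)+\eta\|x\|^2,\qquad R_g(y)=\argmin_{x\in X}J_g(x;y),
\]
and we denote the minimum value by $V_g(y)$. In the norm $\|x\|_M^2=\|Ax\|^2+2\eta\|x\|^2$, strong convexity reads
\begin{equation}\label{eq:sc}
J_g(x;y)\ge V_g(y)+\tfrac12\|x-R_g(y)\|_M^2 .
\end{equation}
The weights $\theta$ range in a set $\Theta\subset(0,\infty)^k$, and enter in one of two ways.

\begin{assumption}[convex family]\label{ass:convex}
$g_\theta=\sum_{i=1}^k\theta_ig_i$, where $g_1,\dots,g_k$ are penalties.
\end{assumption}

\begin{assumption}[seminorm family of dimension $n$]\label{ass:semi}
There are a vector space $W$ with $\dim X+\dim W\le n$, seminorms $|\cdot|_i$ on $Z=X\times W$, and exponents $p_i\in[1,\infty)$ such that
\[
g_\theta(x)=\min_{w\in W}\sum_{i=1}^k\theta_i\,|(x,w)|_i^{p_i}.
\]
\end{assumption}

The basic case is $W=\{0\}$; the auxiliary variable allows for infimal convolutions. Passing to a quotient of $W$, we may assume that no $w\ne0$ satisfies $|(0,w)|_i=0$ for all $i$, which also shows that the minimum is attained. Under either assumption, $g_\theta$ is a penalty, it is nondecreasing in each $\theta_i$, and $g_{a\theta}=ag_\theta$ for $a>0$. We write $J_\theta,R_\theta,V_\theta$ for the objects associated with $g_\theta$, and $J_0$ for the functional without penalty. Finally, $\Theta_\kappa=[1/\kappa,\kappa]^k$ and $\Theta_\infty=(0,\infty)^k$.

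\subsection{Loss and sample error}\label{ssec:error}

\begin{assumption}\label{ass:stat}
The pair $(x,y)\sim\rho$ satisfies $y=Ax+\varepsilon$, with $\varepsilon$ centered and independent of $x$. Moreover, $B=(\E\, b^8)^{1/4}<\infty$, where $b=\|x\|+\|y\|/\sqrt{2\eta}$.
\end{assumption}

This assumption is in force throughout. Its moment condition is weaker than the Orlicz conditions on $\|x\|^2$ and $\|y\|^2$ in \cite{ratti}. Let $\ell_\theta(x,y)=\frac12\|R_\theta(y)-x\|^2$, let $L(\theta)=\E\,\ell_\theta$, and let $\hat L(\theta)$ be the average of $\ell_\theta$ over $m$ independent copies of $(x,y)$. The \emph{sample error} of a $\Theta$-valued function $\hat\theta$ of the sample is
\[
\mathcal E(\hat\theta)=\E\big[L(\hat\theta)\big]-\inf_{\Theta}L .
\]
If $\hat\theta$ minimizes $\hat L$, then
\[
\mathcal E(\hat\theta)\le2\Delta_m,\qquad\text{where}\quad \Delta_m=\E\sup_{\theta\in\Theta}|\hat L(\theta)-L(\theta)|.
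\]
For an approximate minimizer, the tolerance is added to the bound.

Lower bounds are stated in a \emph{reference setting}: $Y=X$, $A=I$, $\eta=1/2$, and $\rho$ belongs to the set $\mathcal P$ of laws for which $\|x\|,\|\varepsilon\|\le1$. Here $B\le9$ and
\begin{equation}\label{eq:ref}
J_g(x;y)=\|x\|^2-\langle x,y\rangle+g(x)+\tfrac12\|y\|^2 .
\end{equation}
The \emph{minimax sample error} of a family is $\mathfrak E_m(g,\Theta)=\inf_{\hat\theta}\sup_{\rho\in\mathcal P}\mathcal E(\hat\theta)$.

\section{A short literature review}\label{sec:review}

\paragraph*{Bounds based on stability}
Bilevel learning of weights is studied analytically and numerically in \cite{kp,dsv}. Sample error estimates for learned regularizers appear in \cite{tikh,ratti,sparse}, for compact classes on which the reconstruction is uniformly stable. Feng and Simon \cite{fs} bound the cost of selecting several hyperparameters under a Lipschitz condition. These estimates involve the range of the parameters and a stability constant. Corollary \ref{cor:dim} involves neither, and Theorem \ref{thm:sharp} shows that the factor $\log n$ which replaces them cannot be removed.

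\paragraph*{A single weight}
Supervised selection of one parameter from a grid is analyzed in \cite{chirinos}. In Gaussian regression, a totally ordered family of linear smoothers is known to be cheap to tune \cite{kneip,by}. Corollary \ref{cor:easy} records an analogue of this fact, together with a bound for weights of bounded range. Both are elementary and serve here as terms of comparison.

\paragraph*{Bounds based on the pseudo-dimension}
In data-driven algorithm design, the matrix $A$ may change from one sample to the next. In that more general setting, the pseudo-dimension is $O(\log n)$ for ridge regression \cite{bgs} and of order $n$ for the Elastic Net \cite{bkst,bns}. For these specific penalties, \cite{bgs} also gives dimension-free bounds under distributional assumptions. The general results of \cite{lnn,nn} cover several hyperparameters and semialgebraic objectives, with bounds that grow at least linearly in $n$. The lower bounds in this literature concern the pseudo-dimension, which ignores the size of the oscillations of the loss, so they do not bound $\mathfrak E_m$ from below.

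For quadratic penalties, $R_\theta$ is rational in $\theta$ of degree at most $n$, and these algebraic methods already yield the complexity $k\log n$. In that case our contribution is the lower bound. For general seminorms no algebraic structure is available. To our knowledge the upper bound is then new, as are the results of Section \ref{sec:univ}.

\section{Sample error estimates: upper bounds}\label{sec:upper}

Section \ref{ssec:brackets} reduces the problem to a covering of $\Theta$. Section \ref{ssec:dof} constructs such a covering for seminorm families.

\subsection{Bounds based on monotonicity}\label{ssec:brackets}

\begin{proposition}
Let $g\le g'$ be penalties and $y\in Y$. Then $0\le V_g(y)\le\frac12\|y\|^2$, and
\begin{gather}
\|R_g(y)\|_M^2+2g(R_g(y))\le\|y\|^2,\label{eq:apriori}\\
\|R_g(y)-R_{g'}(y)\|_M^2\le2\big(V_{g'}(y)-V_g(y)\big).\label{eq:mono}
\end{gather}
If also $g'\le ag$ for some $a\ge1$, then
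\begin{equation}\label{eq:ratio}
\|R_g(y)-R_{g'}(y)\|_M^2\le(a-1)\|y\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
The bounds on $V_g$ and \eqref{eq:apriori} follow from \eqref{eq:sc} with $x=0$, since $V_g(y)\ge g(R_g(y))\ge0$. Taking $x=R_{g'}(y)$ and using $J_g\le J_{g'}$ gives \eqref{eq:mono}. Finally, $g'\le ag$ implies $V_{g'}\le aV_g$.
\end{proof}

By \eqref{eq:ratio}, $R_\theta(y)$ is continuous in $\theta$, so all the suprema below are measurable. By \eqref{eq:apriori},
\begin{equation}\label{eq:loss}
0\le\ell_\theta\le\frac{b^2}{2},\qquad |\ell_\theta-\ell_{\theta'}|\le\frac{b}{\sqrt{2\eta}}\,\|R_\theta(y)-R_{\theta'}(y)\|_M .
\end{equation}
Let $\mathcal N(u)$ be the least number of sets $T$ that cover $\Theta$ and satisfy $\|\sup_T\ell_\theta-\inf_T\ell_\theta\|_{L^2(\rho)}\le u$. The envelope $b^2/2$ has norm at most $B$ in $L^2(\rho)$. Hence the bracketing maximal inequality \cite[Theorem 2.14.2]{vw} gives
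\begin{equation}\label{eq:bracket}
\Delta_m\le\frac{C}{\sqrt m}\int_0^{B}\sqrt{1+\log\mathcal N(u)}\,du .
\end{equation}

\begin{proposition}\label{prop:cover}
Let $H\ge2$. Suppose that, for all $\sigma>0$ and $r\in(0,1]$, the set $\Theta$ is covered by at most $(H/r^4)^k$ sets, on each of which $\|R_\theta(y)-R_{\theta'}(y)\|_M\le r\sigma$ whenever $\|y\|\le\sigma$. Then $\Delta_m\le CB\sqrt{k\log H/m}$.
\end{proposition}

\begin{proof}
Take $\sigma^2=2\eta B/\sqrt r$ and use \eqref{eq:loss}. If $b^2\le B/\sqrt r$, then $\|y\|\le\sigma$, and the oscillation of $\ell_\theta$ on each set is at most $B\sqrt r$. Otherwise it is at most $b^2\le b^4\sqrt r/B$. Its norm in $L^2(\rho)$ is therefore at most $2B\sqrt r$. Thus $\log\mathcal N(u)\le k\log H+8k\log(2B/u)$ for $u\le B$, and \eqref{eq:bracket} applies.
\end{proof}

\begin{cor}\label{cor:easy}
Under Assumption \ref{ass:convex} or \ref{ass:semi}:
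\begin{enumerate}[i)]
\item if $k=1$, then $\Delta_m\le CB/\sqrt m$;
\item if $\Theta\subset\Theta_\kappa$, then $\Delta_m\le CB\sqrt{k\log(2+\log\kappa)/m}$.
\end{enumerate}
\end{cor}

\begin{proof}
i) For $\theta<\theta'$, \eqref{eq:mono} and \eqref{eq:loss} give $|\ell_\theta-\ell_{\theta'}|^2\le b^2(V_{\theta'}-V_\theta)/\eta$. The function $\theta\mapsto\E[b^2V_\theta]/\eta$ is nondecreasing, with values in $[0,B^2]$. By monotone convergence, the preimages of intervals of length $u^2$ are admissible sets $T$. Hence $\mathcal N(u)\le1+B^2/u^2$.

ii) Cover $\Theta_\kappa$ by at most $(1+16\log\kappa/r^2)^k$ boxes $\prod_i[a_i,(1+r^2/4)a_i]$. On each box, \eqref{eq:ratio} gives $\|R_\theta(y)-R_a(y)\|_M\le r\|y\|/2$. Proposition \ref{prop:cover} then applies with $H=2+16\log\kappa$.
\end{proof}

\subsection{Bounds based on degrees of freedom}\label{ssec:dof}

Let Assumption \ref{ass:semi} hold. John's theorem \cite{john}, applied modulo the kernel of each seminorm, provides positive semidefinite quadratic forms $Q_i$ on $Z$ with
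\begin{equation}\label{eq:john}
Q_i(z)\le|z|_i^2\le nQ_i(z),\qquad i=1,\dots,k.
\end{equation}
Set $Q_0(x,w)=\|x\|_M^2$, $s_0=1$ and $s_i=\theta_i^{1/p_i}$. The form $Q=\sum_{i=0}^ks_i^2Q_i$ is positive definite. Identifying forms with matrices, define
\[
\mu_i(\theta)=s_i^2\tr(Q^{-1}Q_i),\qquad \mu_S=\sum_{i\in S}\mu_i,\qquad\mu=(\mu_1,\dots,\mu_k).
\]
The numbers $\mu_0,\dots,\mu_k$ are nonnegative and add up to $\dim Z$. For a linear smoother, $\mu_0$ plays the role of the effective number of degrees of freedom \cite{ht}, and $\mu_i$ counts those removed by the $i$-th penalty. Although \eqref{eq:john} is a crude approximation, $\mu$ controls the true nonlinear reconstruction at every accuracy.

\begin{proposition}\label{prop:holder}
For all $\theta,\theta'\in(0,\infty)^k$ and $\|y\|\le1$,
\[
\|R_\theta(y)-R_{\theta'}(y)\|_M\le3k^2\big(n\,\|\mu(\theta)-\mu(\theta')\|_1\big)^{1/4}.
\]
\end{proposition}

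\begin{proof}
\emph{Step 1: one group of weights is raised.} Let $S\subset\{1,\dots,k\}$ and $\lambda>1$. Suppose that $s_i'=\lambda s_i$ for $i\in S$, that $s_i'=s_i$ otherwise, and that $\mu_S(\theta')-\mu_S(\theta)\le\delta$ for some $\delta>0$. We claim that
\begin{equation}\label{eq:step}
\|R_\theta(y)-R_{\theta'}(y)\|_M\le3k(n\delta)^{1/4}.
\end{equation}
Put $P=\sum_{i\in S}s_i^2Q_i$ and $P^c=Q-P$. Choose coordinates in which $Q(z)=\sum_lz_l^2$ and $P(z)=\sum_l\nu_lz_l^2$, with $\nu_l\in[0,1]$. Setting $D_l=1-\nu_l+\lambda^2\nu_l$, we have
\begin{equation}\label{eq:dmu}
\mu_S(\theta')-\mu_S(\theta)=\sum_l\Big(\frac{\lambda^2\nu_l}{D_l}-\nu_l\Big)=(\lambda^2-1)\sum_l\frac{\nu_l(1-\nu_l)}{D_l}.
\end{equation}

Let $z=(R_\theta(y),w)$, where $w$ attains the minimum defining $g_\theta$. By \eqref{eq:apriori}, $Q_0(z)\le1$ and $s_i|z|_i\le1$, so $\sum_lz_l^2\le k+1$. Define $u\in Z$ by $u_l=(1-\nu_l)z_l/D_l$. By \eqref{eq:dmu},
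\[
P^c(z-u)+\lambda^2P(u)=\sum_l\frac{\lambda^2\nu_l(1-\nu_l)}{D_l}\,z_l^2\le\frac{(k+1)\delta}{1-\lambda^{-2}} .
\]
Let $\gamma=1-1/\lambda$ and $\tau=\sqrt{n(k+1)\delta}$. Since $\gamma^2\le1-\lambda^{-2}$, both $\gamma\sqrt{nP^c(z-u)}$ and $\gamma\lambda\sqrt{nP(u)}$ are at most $\tau$. Consider
\[
\bar z=z/\lambda+\gamma u=z-\gamma(z-u).
\]
Using \eqref{eq:john} with the first expression for $i\in S$, and with the second for $i\notin S$, we obtain
\[
s_i'|\bar z|_i\le s_i|z|_i+\tau\quad(1\le i\le k),\qquad Q_0(\bar z-z)\le\tau^2 .
\]

We test the problem with weights $\theta'$ at $\bar z/(1+\tau)$. By convexity of $t\mapsto t^{p_i}$,
\[
\Big(\frac{s_i'|\bar z|_i}{1+\tau}\Big)^{p_i}\le\Big(\frac{s_i|z|_i+\tau\cdot 1}{1+\tau}\Big)^{p_i}\le(s_i|z|_i)^{p_i}+\tau .
\]
The $X$-component of the test point is $(R_\theta(y)+\tau v)/(1+\tau)$ for some $v$ with $\|v\|_M\le1$. As $J_0$ is convex and nonnegative, and $J_0(v;y)\le2$, the value of $J_0$ there is at most $J_0(R_\theta(y);y)+2\tau$. Hence $V_{\theta'}(y)\le V_\theta(y)+(k+2)\tau$. Now \eqref{eq:mono} gives \eqref{eq:step}, because $2(k+2)\sqrt{k+1}\le9k^2$.

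\emph{Step 2: arbitrary weights.} Regard $\mu_0,\dots,\mu_k$ as functions of $t=(\log s_i^2)_{i=0}^k\in\R^{k+1}$, letting $s_0$ vary too. They are invariant under $t\mapsto t+a\mathbf 1$, and we associate with $t$ the weights given by $t-t_0\mathbf 1$. For $j\ne i$,
\[
\partial_j\mu_i=-e^{t_i+t_j}\tr\big(Q^{-1}Q_jQ^{-1}Q_i\big)\le0 .
\]
Since $\sum_i\mu_i$ is constant, every $S\subset\{0,\dots,k\}$ satisfies $\partial_j\mu_S\le0$ for $j\notin S$ and $\partial_j\mu_S\ge0$ for $j\in S$. So $\mu_S$ is nondecreasing in the direction $\mathbf 1_{S'}$ if $S'\subset S$. The same holds if $S'\supset S$, because $\mathbf 1_{S'}=\mathbf 1-\mathbf 1_{(S')^c}$.

Let $t,t'$ correspond to $\theta,\theta'$. Sorting the coordinates of $t'-t$, write
\[
t'-t=a\mathbf 1+\sum_{r=1}^ka_r\mathbf 1_{S_r},\qquad a_r\ge0,\quad S_1\subset\dots\subset S_k,
\]
and let $t^r=t+\sum_{j\le r}a_j\mathbf 1_{S_j}$. Each $\mu_{S_r}$ is nondecreasing along the whole sequence $t^0,\dots,t^k$. Therefore
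\[
\mu_{S_r}(t^r)-\mu_{S_r}(t^{r-1})\le\mu_{S_r}(t')-\mu_{S_r}(t)\le\|\mu(\theta)-\mu(\theta')\|_1,
\]
where in the last inequality one passes to the complement if $0\in S_r$. If $0\notin S_r$, Step 1 applies to the passage from $t^{r-1}$ to $t^r$. If $0\in S_r$, it applies to the reverse passage, with $S=S_r^c$. Adding the $k$ estimates concludes the proof.
\end{proof}

The use of sorted scalings in Step 2 is in the spirit of the majorization argument of Hamilton and Moitra for the Paulsen problem \cite{hm}.

\begin{cor}\label{cor:dim}
Under Assumption \ref{ass:semi}, for every $\Theta\subset(0,\infty)^k$,
\[
\Delta_m\le CB\sqrt{\frac{k\log(2kn)}{m}} .
\]
\end{cor}

\begin{proof}
For $\sigma>0$ we have $R_\theta(\sigma y)=\sigma R_{\tilde\theta}(y)$, where $\tilde\theta_i=\sigma^{p_i-2}\theta_i$. Cover $[0,n]^k$ by cubes of side $r^4/(81k^9n)$, and group the weights according to the cube containing $\mu(\tilde\theta)$. By Proposition \ref{prop:holder}, the hypothesis of Proposition \ref{prop:cover} holds with $H=82k^9n^2$.
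\end{proof}

\section{Sample error estimates: lower bounds}\label{sec:lower}

Section \ref{ssec:construction} builds two quadratic penalties for which the ratio of the weights selects an entry from a long list of filters. Section \ref{ssec:sharp} deduces the sharp rate. We work in the reference setting.

\subsection{A quadratic construction}\label{ssec:construction}

The proof uses the parallel sum of quadratic forms \cite{ad}, Assouad's method \cite[Chapter 2]{tsy}, and the Poincar\'e--Miranda theorem \cite{kulpa}. The last states that a continuous map from an $N$-dimensional cube to $\R^N$ has a zero if, for each $j$, its $j$-th component has opposite signs on the two faces orthogonal to the $j$-th axis.

\begin{proposition}\label{prop:lower}
There is an absolute constant $K\ge2$ with the following property. Let $q,d\ge1$ be integers, let $N=2^d$, and let $T\subset(0,\infty)^2$ contain the points $\theta^j=(K^j-1,K^{-j})$, $1\le j\le N$. Then there are $2q$ positive semidefinite quadratic forms on a space of dimension $q(2d+1)(N+1)$ such that
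\[
\mathfrak E_m(g,T^q)\ge c\min\big\{1,\sqrt{qd/m}\big\}\qquad\text{for all }m\ge1 .
\]
\end{proposition}

\begin{proof}
Steps 1--3 treat one pair of weights.

\emph{Step 1: the penalties.} Let $\omega^1,\dots,\omega^N$ enumerate $\{\pm1\}^d$. Let $\iota$ range over the index $0$ and the pairs $(r,s)$, with $1\le r\le d$ and $s=\pm1$. The space has orthonormal coordinates $v_\iota$ and $w_{\iota,l}$, $1\le l\le N$, and $e_\iota$ denotes the unit vector of the coordinate $v_\iota$. For $\xi\in[0,1-1/K]^N$, to be chosen, put $h_{0,l}=1$ and $h_{(r,s),l}=(1-s\xi_l\omega^l_r)/2$. Define
\[
g_1=\sum_{\iota,l}w_{\iota,l}^2,\qquad g_2=\sum_{\iota,l}\Big(\sqrt{h_{\iota,l}K^l}\,v_\iota-K^lw_{\iota,l}\Big)^2 .
\]
The map $R_\theta$ is linear, and \eqref{eq:ref} decouples in $\iota$. For $y=e_\iota$, minimization over the $w_{\iota,l}$ leaves $(1+\lambda_\iota)v_\iota^2-v_\iota$ plus a constant, where
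\[
\lambda_\iota=\sum_lh_{\iota,l}\,\chi_l,\qquad\chi_l=\Big(\frac{K^l}{1+\theta_1}+\frac{K^{-l}}{\theta_2}\Big)^{-1}.
\]
Note that $\lambda_{r,+}+\lambda_{r,-}=\lambda_0$. The $v_\iota$-coordinate of $R_\theta e_\iota$ is $f(\lambda_\iota)$, with $f(\lambda)=1/(2+2\lambda)$. The squared norm $\zeta_\iota$ of its $w$-part satisfies
\begin{equation}\label{eq:zeta}
(1+\theta_1)\zeta_\iota\le\lambda_\iota f(\lambda_\iota)^2\le f(\lambda_\iota)/2 .
\end{equation}
With $\psi=(1-f)^2$, set
\begin{gather*}
E_0=\|R_\theta e_0\|^2=f(\lambda_0)^2+\zeta_0,\qquad E_{r,s}=\|R_\theta e_{r,s}-e_{r,s}\|^2=\psi(\lambda_{r,s})+\zeta_{r,s},\\
F_r=E_0+\tfrac12(E_{r,+}+E_{r,-}),\qquad u_r=\tfrac12(E_{r,-}-E_{r,+}),\qquad F=\frac1d\sum_{r=1}^dF_r .
\end{gather*}
By \eqref{eq:zeta}, $E_{r,s}\in[0,1]$, and so $|u_r|\le1/2$.

\emph{Step 2: near-minimizers of $F_r$.} We have $F_r=G(\lambda_{r,+},\lambda_{r,-})+\zeta_0+\frac12(\zeta_{r,+}+\zeta_{r,-})$, where
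\[
G(a,a')=f(a+a')^2+\tfrac12\psi(a)+\tfrac12\psi(a'),\qquad a,a'\ge0 .
\]
Since $\psi''(a)=-2(1+a)^{-3}+\frac32(1+a)^{-4}<0$, we have $\psi(a)+\psi(a')\ge\psi(a+a')+\psi(0)$, with equality only if $aa'=0$. Hence
\[
G(a,a')\ge\tfrac32\big(f(a+a')-\tfrac13\big)^2+G_*,\qquad G_*=\tfrac{11}{24},
\]
and $G=G_*$ exactly at $(0,\frac12)$ and $(\frac12,0)$. The lower limit of $G$ at infinity is at least $\frac58>G_*$. Thus, if $F_r$ is close to $G_*$, the $\zeta$'s are small and $(\lambda_{r,+},\lambda_{r,-})$ is close to one of these two points. Moreover $\frac12(\psi(\frac12)-\psi(0))=\frac7{72}>\frac1{12}$. Consequently there is an absolute constant $c_0>0$, independent of $K$, such that for $s=\pm1$
\begin{equation}\label{eq:P}
F_r\le G_*+c_0\quad\text{and}\quad\lambda_{r,-s}\ge\lambda_0/16\qquad\Longrightarrow\qquad s\,u_r\ge\tfrac1{12}.
\end{equation}

\emph{Step 3: all the patterns are made equally good.} Let $T_j=\{\theta\in T:\chi_j=\max_l\chi_l\}$. These sets cover $T$, and $\theta^j\in T_j$. For each $\theta$ one can write $\chi_l=\gamma/(K^{l-\tau}+K^{\tau-l})$ with $\gamma>0$ and $\tau\in\R$, so that $\chi_l\le\gamma K^{-|l-\tau|}\le2\chi_l$. Summing two geometric series gives $\lambda_0\le8\chi_j$ on $T_j$. Hence, on $T_j$, the second hypothesis of \eqref{eq:P} holds for $s=\omega_r^j$, and it holds for both signs if $\xi_j=0$.

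Let $M_j(\xi)=\inf_{T_j}F$. Both $\lambda_\iota$ and $\zeta_\iota/f(\lambda_\iota)^2$ are linear combinations of the $h_{\iota,l}$, with nonnegative coefficients independent of $\xi$, and $h_{\iota,l}\ge1/(2K)$. A small change of $\xi$ therefore multiplies the bounded quantities $f(\lambda_\iota)$ and $\zeta_\iota$ by factors close to $1$, uniformly in $\theta$. So $M_j$ is continuous.

If $\xi_j=0$, then $M_j\ge G_*+c_0$, because the conclusion of \eqref{eq:P} cannot hold for both signs. If $\xi_j=1-1/K$, evaluate $F$ at $\theta^j$, where $\chi_j=\frac12$, $\sum_{l\ne j}\chi_l\le4/K$ and $\zeta_\iota\le1/K$. For $s=\omega_r^j$ this gives $\lambda_{r,s}\le5/K$ and $|\lambda_{r,-s}-\frac12|\le5/K$. As $G$ is Lipschitz, $M_j\le G_*+C/K$.

Fix $K$ so that $C/K<c_0/15$. The Poincar\'e--Miranda theorem yields $\xi$ such that $M_j(\xi)=F_*:=G_*+c_0/15$ for every $j$. In particular, $F\ge F_*$ on $T$.

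If $\theta\in T_j$ and $F(\theta)\le G_*+c_0/14$, Markov's inequality shows that $F_r\le G_*+c_0$ for at least $13d/14$ indices $r$. By \eqref{eq:P}, $\frac1d\sum_r\omega_r^ju_r\ge\frac{13}{14}\cdot\frac1{12}-\frac1{14}\cdot\frac12=\frac1{24}$. Taking a minimizing sequence in $T_j$, we conclude that
\begin{equation}\label{eq:oracle}
\inf_{\theta\in T}\Big(F-\frac\beta d\sum_r\omega_ru_r\Big)\le F_*-\frac{\beta}{24}\qquad\text{for all }\omega\in\{\pm1\}^d,\ \beta\ge0 .
\end{equation}

\emph{Step 4: the distributions.} Take the orthogonal sum of $q$ copies of this construction, each with its own two weights. Number the indices $r$ of all copies from $1$ to $D=qd$, and put $\beta=\frac1{36}\min\{1,\sqrt{D/m}\}$. For $\omega\in\{\pm1\}^D$, let $x=e_{r,s}$ with probability $(1+\beta s\omega_r)/(2D)$. Independently, let $\varepsilon=\pm e_0$, with a uniform sign and in a uniformly chosen copy. This defines $\rho_\omega\in\mathcal P$. Since $R_\theta$ is linear and $\varepsilon$ is centered, the expected loss satisfies
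\[
2L_\omega(\theta)=\frac1D\sum_{r=1}^D\big(F_r-\beta\omega_ru_r\big).
\]
By \eqref{eq:oracle}, $2\inf L_\omega\le F_*-\beta/24$.

If $\omega,\omega'$ differ in one entry, the Kullback--Leibler divergence between $\rho_\omega$ and $\rho_{\omega'}$ equals $\frac\beta D\log\frac{1+\beta}{1-\beta}\le4\beta^2/D$. By Pinsker's inequality, the laws of the two samples are at total variation distance at most $\beta\sqrt{2m/D}\le1/24$. Let $\omega$ be uniformly distributed. Since $|u_r|\le\frac12$, every $\hat\theta$ satisfies $\E[\omega_ru_r(\hat\theta)]\le1/48$ for each $r$. Thus $2\E L_\omega(\hat\theta)\ge F_*-\beta/48$, and the sample error, averaged over $\omega$, is at least $\beta/96$.
\end{proof}

The choice $A=I$ matters only on the coordinates $v_\iota$. If $A$ multiplies $w_{\iota,l}$ by $\sigma_{\iota,l}\in[0,1]$, replace $w_{\iota,l}$ by $((1+\sigma_{\iota,l}^2)/2)^{1/2}w_{\iota,l}$ in the penalties. This at most doubles $\zeta_\iota$, and the rest of the proof is unchanged.

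\subsection{The sharp rate}\label{ssec:sharp}

\begin{thm}\label{thm:sharp}
There is an absolute constant $\kappa_0$ with the following property. Let $k\ge2$, $n\ge3k^2$, $\kappa\in[\kappa_0,\infty]$, and
\[
\varrho_m=\min\bigg\{1,\ \sqrt{\frac{k\,\log\min\{n,\log\kappa\}}{m}}\bigg\}.
\]
\begin{enumerate}[i)]
\item For every $A$, $\eta$ and every seminorm family of dimension $n$, empirical risk minimization on $\Theta_\kappa$ has sample error at most $CB\varrho_m$.
\item There are $k$ positive semidefinite quadratic forms on $\R^n$ such that $\mathfrak E_m(g,\Theta_\kappa)\ge c\varrho_m$ for all $m\ge1$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\kappa_0=K^9$. Part i) follows from Corollaries \ref{cor:easy} and \ref{cor:dim}, together with $0\le L\le B$. For ii), let
\[
q=\lfloor k/2\rfloor,\qquad d=\big\lfloor\log_9\min\{n/q,\log_K\kappa\}\big\rfloor .
\]
Since $n/q\ge\max\{9,\sqrt n\}$ and $\log_K\kappa\ge9$, we have $d\ge1$ and $d\ge c\log\min\{n,\log\kappa\}$. Moreover $q(2d+1)(2^d+1)\le q\,9^d\le n$ and $K^{2^d}\le\kappa$. Apply Proposition \ref{prop:lower} with $T=[1/\kappa,\kappa]^2$, or $T=(0,\infty)^2$ if $\kappa=\infty$. Finally, add unused coordinates and, if $k$ is odd, the zero penalty.
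\end{proof}

In infinite dimension, even a bounded range of weights gives no uniform rate.

\begin{cor}\label{cor:infinite}
There are two densely defined quadratic penalties on $\ell^2$ such that $\mathfrak E_m(g,(0,1]^2)\ge c$ for all $m$.
\end{cor}

\begin{proof}
For each $d$, apply Proposition \ref{prop:lower} with $q=1$ and $T=(0,K^N]^2$, and multiply both forms by $K^N$. Take the orthogonal sum over $d$, with the same two weights on all summands. Given $m$, use the distributions supported in the summand $d=m$.
\end{proof}

\section{General convex penalties: two weights are universal}\label{sec:univ}

The quadratic construction spends new coordinates on every entry of its list. Section \ref{ssec:switch} shows that, for general convex penalties, a single coordinate can store an infinite list. Section \ref{ssec:curse} draws the statistical consequence. Throughout, $X=X_0\oplus\R$ and $x=(v,t)$. A penalty $h$ on $X_0$ is regarded as a penalty on $X$ equal to $+\infty$ for $t\ne0$.

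\subsection{Approximation of all convex regularizers}\label{ssec:switch}

\begin{proposition}\label{prop:switch}
Let $h_1,h_2,\dots$ be a finite or infinite list of penalties on $X_0$ with $h_j(v)\le\Lambda_j\|v\|$, and let $\delta_j\in(0,1]$. There are numbers $a_j\ge1/\delta_j$ such that the penalties
\begin{equation}\label{eq:pair}
g_1(v,t)=|t|,\qquad g_2(v,t)=\sup_j\,a_j\big(h_j(v)-a_jt\big)_+
\end{equation}
satisfy
\[
\|R_{(a_j,1/a_j)}(y)-R_{h_j}(y)\|\le C'\sqrt{\delta_j}\qquad\text{for all }j,\ A,\ \eta,\ y .
\]
Here $C'$ depends only on $\eta$ and on upper bounds for $\|A\|$ and $\|y\|$.
\end{proposition}

\begin{proof}
Choose $a_j\ge1/\delta_j$ recursively, so that $a_j\ge a_l\max\{\Lambda_l/\delta_j,\Lambda_j/\delta_l\}$ for all $l<j$. Fix $j$ and let $\theta=(a_j,1/a_j)$. Keeping only the $j$-th term of the supremum gives
\begin{equation}\label{eq:below}
g_\theta(v,t)\ge a_j|t|+\big(h_j(v)-a_jt\big)_+\ge h_j(v).
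\end{equation}
Now take $t_v=\delta_j\|v\|/a_j$. The terms with $l>j$ vanish at $(v,t_v)$, since $a_lt_v\ge\Lambda_l\|v\|$. After division by $a_j$, those with $l<j$ are at most $a_l\Lambda_l\|v\|/a_j\le\delta_j\|v\|$. Hence
\begin{equation}\label{eq:above}
g_\theta(v,t_v)\le h_j(v)+2\delta_j\|v\| .
\end{equation}

Let $(v,t)=R_\theta(y)$ and $(p,0)=R_{h_j}(y)$. By \eqref{eq:apriori}, both have norm at most $\|y\|/\sqrt{2\eta}$, and $|t|\le\delta_j\|y\|^2/2$. Since $J_0$ is Lipschitz on bounded sets, \eqref{eq:below}, minimality and \eqref{eq:above} give
\[
J_{h_j}((v,0);y)\le J_\theta((v,t);y)+O(\delta_j)\le J_\theta((p,t_p);y)+O(\delta_j)\le V_{h_j}(y)+O(\delta_j),
\]
with constants of the stated type. By \eqref{eq:sc}, $\|v-p\|^2=O(\delta_j)$.
\end{proof}

\begin{thm}\label{thm:univ}
Let $X_0$ be any real separable Hilbert space and $g_1(v,t)=|t|$. There is a penalty $g_2$ on $X_0\oplus\R$ with the following property. For every penalty $h$ on $X_0$ there is a sequence $\lambda_i\to\infty$ such that
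\[
R_{(\lambda_i,1/\lambda_i)}(y)\longrightarrow R_h(y)\quad\text{in norm, for all }A,\ \eta,\ y .
\]
\end{thm}

\begin{proof}
Consider the maxima of $0$ and finitely many functions $\langle\phi,v\rangle-\beta$, where $\phi$ lies in a fixed countable dense subset of $X_0$ and $\beta\ge0$ is rational. Let $(h_j)$ list each of these penalties infinitely often. Define $g_2$ by \eqref{eq:pair}, with $\delta_j=1/j$.

By separability, a penalty $h$ is the supremum of countably many continuous affine functions, and these are nonpositive at $0$. Let $h^i$ be the maximum of $0$ and the first $i$ of them, so that $h^i\uparrow h$. The values $V_{h^i}(y)$ are nondecreasing and bounded. By \eqref{eq:mono}, $p_i=R_{h^i}(y)$ therefore converges to some $p$. For $i'\ge i$ we have $J_{h^i}(p_{i'};y)\le V_h(y)$. Letting $i'\to\infty$ and then $i\to\infty$ shows that $p=R_h(y)$.

Choose $j(i)\ge i$ such that $|h_{j(i)}(v)-h^i(v)|\le(1+\|v\|)/i$ for all $v$. By \eqref{eq:sc} and \eqref{eq:apriori}, $\|R_{h_{j(i)}}(y)-p_i\|^2=O(1/i)$. Proposition \ref{prop:switch} gives the conclusion with $\lambda_i=a_{j(i)}$.
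\end{proof}

Any linear inverse problem on $X_0$ takes this form once a dummy scalar unknown is added. By dominated convergence, the best expected loss in this one two-weight family is then no larger than that of any penalty on $X_0$, for every $\rho$.

\subsection{The curse of dimensionality}\label{ssec:curse}

The next bound applies to every learned reconstruction map $\hat R$, including maps outside the family. Here $L(\hat R)$ denotes its expected loss on an independent pair.

\begin{cor}\label{cor:exp}
For every sufficiently large $n$, there is a penalty $g_2$ on $\R^n$, equal to a maximum of finitely many linear forms, with the following property. In the reference setting, with $g_1(v,t)=|t|$ and $m\le e^{cn}$, every estimator $\hat R$ satisfies
\[
\sup_{\rho\in\mathcal P}\Big(\E[L(\hat R)]-\inf_{\theta\in(0,\infty)^2}L(\theta)\Big)\ge\frac1{20}.
\]
\end{cor}

\begin{proof}
Let $\delta\le1/10$ be a small absolute constant. Random sign vectors and Hoeffding's inequality provide unit vectors $u_{r,s}\in\R^{n-1}$, with $1\le r\le D$, $s=\pm1$ and $D\ge50e^{cn}$, whose pairwise scalar products are at most $\delta$ in absolute value. Apply Proposition \ref{prop:switch}, with all $\delta_j=\delta$, to the list
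\[
h_\omega(v)=\max_r|\langle u_{r,-\omega_r},v\rangle|,\qquad\omega\in\{\pm1\}^D .
\]
Define $\rho_\omega$ by $x=\sigma u_{r,\omega_r}$ and $\varepsilon=\sigma'u_{r',-\omega_{r'}}$, where the indices $r,r'$ and the signs $\sigma,\sigma'$ are independent and uniform.

By \eqref{eq:ref}, up to a constant,
\[
J_{h_\omega}(v;x+\varepsilon)=\|v-x/2\|^2+\big[h_\omega(v)-\langle v,\varepsilon\rangle\big].
\]
The bracket is nonnegative everywhere, and is at most $\delta$ at $v=x/2$. Hence $\|R_{h_\omega}(y)-x/2\|^2\le\delta$. For $\delta$ small enough, it follows that $\inf_\theta L(\theta)\le\frac12(\frac12+C\sqrt\delta)^2\le\frac17$.

Now let $\omega$ be uniformly distributed. Let $\Omega$ be the event that the indices $r,r'$ of the test pair differ from each other and from the $2m$ training indices. Its probability is at least $1-(4m+1)/D\ge9/10$. On $\Omega$, exchange $(r,\sigma)$ with $(r',\sigma')$ and flip $\omega_r$ and $\omega_{r'}$. This transformation preserves the probability, the training set and $y$, and it exchanges $x$ and $\varepsilon$. Therefore
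\[
\E[L(\hat R)]\ge\tfrac14\E\big[\big(\|\hat R(y)-x\|^2+\|\hat R(y)-\varepsilon\|^2\big)\mathbf 1_\Omega\big]\ge\tfrac18\E\big[\|x-\varepsilon\|^2\mathbf 1_\Omega\big]\ge\frac{1-\delta}{4}\cdot\frac9{10}\ge\frac15 .
\]
Since $\frac15-\frac17>\frac1{20}$, the claim follows.
\end{proof}

This $g_2$ has every property of a seminorm except symmetry. If it were symmetric, Corollary \ref{cor:dim} would give the same accuracy from $O(\log n)$ samples. Exponential growth is also the worst possible: in the reference setting the losses are uniformly Lipschitz on a ball of $\R^{2n}$, so $e^{O(n)}$ samples suffice for any fixed accuracy.

\section{Examples}\label{sec:examples}

\paragraph*{Total generalized variation}
On an image with $P$ pixels, the regularizer of \cite{bkp} is
\[
g_\theta(x)=\min_w\big\{\theta_1\|\nabla x-w\|_1+\theta_2\|\nabla^{\rm sym}w\|_1\big\}.
\]
It satisfies Assumption \ref{ass:semi} with $n=3P$. Learning its two weights, as in \cite{dsv} but with the term $\eta\|x\|^2$ included, has sample error at most $CB\sqrt{\log(2P)/m}$. This holds for every linear forward operator, without smoothing the norms or bounding the weights.

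\paragraph*{Structured sparsity}
Analysis $\ell^1$ norms, overlapping group norms, nuclear norms and atomic norms are all covered by Corollary \ref{cor:dim}. The bound does not depend on the number of atoms or groups, or on the norms of the analysis operators.

\paragraph*{Multi-penalty Tikhonov regularization}
For $g_i(x)=\|B_ix\|^2$ and $\Theta=[0,1]^k$, hypothesis \eqref{eq:iv} holds with a constant proportional to $\max_i\|B_i\|^2$. The finite-dimensional summands in Corollary \ref{cor:infinite} show that a dimension-free estimate such as \cite[Corollary 7.1]{ratti} must deteriorate with this constant, already for $k=2$.

\section{Conclusions and outlook}

One regularization weight can always be learned at a rate independent of the discretization. In the worst case, two weights require a number of samples that is logarithmic in the dimension for powers of seminorms, and exponential for general convex penalties.

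The lower bounds use specially designed penalties, and we do not know whether the factor $\log P$ is needed for total generalized variation itself. The optimal rate also remains open for symmetric penalties that are not homogeneous, and when the number of weights is comparable to the dimension, as it is for spatially varying weights.

\end{document}
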